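\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Worst-Case Price of SNR-Independent Precoding\\ for the AWGN Channel with Discrete Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmission of an $M$-point real constellation is studied over the AWGN channel with finite-valued i.i.d. interference that the transmitter knows causally. Farmanbar and Khandani proposed precoders made of $M$ equiprobable Shannon strategies that keep the channel input uniform, and observed that the best one changes with the SNR. It is shown that keeping one precoder at all SNRs costs $(1+o(1))\sqrt{2\ln M}$ nats per channel use as $M\to\infty$, in the worst case over the constellation, the interference and the SNR. The lower bound uses an irregular constellation and equally spaced interference, and it holds for every fixed distribution on Shannon strategies. With a bank of $K$ precoders, the worst-case loss is shown to lie between $\frac18\sqrt{(\ln M)/K}$ and $\sqrt{2(\ln M)/K}$, up to additive terms of order $\ln\ln M$.
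\end{abstract}

\section{Introduction}
A transmitter that knows the interference can often cancel most of its effect. Costa proved that Gaussian interference known in advance leaves the capacity of the additive white Gaussian noise (AWGN) channel unchanged \cite{Costa}. When the interference is known only causally, modulo precoding \cite{Tom,HM} costs a bounded amount of rate, and Erez \emph{et al.} found the exact loss for worst-case interference at high SNR \cite{ESZ}.

The general tool for causal knowledge is due to Shannon \cite{Shannon}. A \emph{strategy} is a map from states to channel inputs, and the capacity equals that of an \emph{associated} channel whose input letters are the strategies. Farmanbar and Khandani \cite{FK,FKlong} applied this to an arbitrary $M$-point constellation with $Q$-level interference. Their precoder consists of $M$ equiprobable strategies, chosen by solving an assignment problem whose costs depend on the noise power. Already for $M=Q=2$ they found that the solution at low SNR differs from the one at high SNR \cite[Fig.~2]{FK}.

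We ask whether their design can be freed from the noise power, so that only the outer code has to follow the SNR. Let $\Delta_K(M)$ be the worst-case loss, relative to the precoder that is optimal at the actual SNR, when only $K$ precoders may be stored. The worst case is taken over all $M$-point real constellations, all finite-valued interferences and all SNRs. With $n=\ln M$ and rates in nats, we prove
\begin{gather}
\sqrt{2n}-O\big(n^{1/4}\sqrt{\ln n}\big)\;\le\;\Delta_1(M)\;\le\;\sqrt{2n}+O(\ln n),\label{main1}\\
\tfrac18\sqrt{n/K}-O(\ln n)\;\le\;\Delta_K(M)\;\le\;\sqrt{2n/K}+O(\ln n).\label{mainK}
\end{gather}
Thus no SNR-independent design stays within a constant of the optimum for all constellations. The lower bound in (\ref{main1}) remains true if the fixed scheme may use any number of strategies with any probabilities.

The closest earlier results concern channel simulation. For a noise-free channel with a prescribed input law, choosing a distribution on strategies amounts to choosing a functional representation of the output. Harsha \emph{et al.} \cite{HJMR}, Braverman and Garg \cite{BG}, and Li and El Gamal \cite{LEG} showed that such representations have a logarithmic redundancy. Hill \emph{et al.} \cite{Hill} determined this redundancy to within one nat, and Li \cite{Li} found the optimal constant term in the worst case. Those sharp bounds treat a single output. Here one representation must serve the output at every resolution, and the worst-case redundancy grows to a square root. Other forms of uncertainty in precoding have also been studied, among them an unknown interference gain \cite{KE} and slow fading \cite{Yoo}. We know of no earlier result on the growth of $\Delta_K(M)$.

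Section \ref{model} sets up the channel and replaces the noise by a quantizer. Section \ref{nf} constructs one precoder for a chain of quantizers, and section \ref{all} derives the upper bounds from it. Section \ref{conv} proves a converse inequality for constellations defined by their digits. Section \ref{examples} applies it to two examples, which give the lower bounds. Section \ref{concl} closes with the remaining questions.

\section{The Channel Model}\label{model}
The received signal is
\begin{equation}
Y_\sigma=X+S+\sigma Z .
\end{equation}
Here $\sigma>0$, the noise $Z$ is standard Gaussian, and $X$ lies in a set $\mathcal X$ of $M\ge3$ real numbers. The interference $S$ is independent of $Z$ and takes $Q$ real values $s$, with probabilities $r(s)>0$.

A \emph{random strategy} is a random map $T$ from the values of $S$ to $\mathcal X$, independent of $(S,Z)$. It sends $X=T(S)$ and supports the rate
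\[
R_T(\sigma)=I(T;Y_\sigma),
\]
which is nonincreasing in $\sigma$. We call $T$ \emph{uniform} if $T(s)$ is uniform on $\mathcal X$ for every $s$. A \emph{precoder} is a uniform $T$ that takes $M$ equiprobable values. These are the uniformity and integrality constraints of \cite{FK}. Let $R^*(\sigma)$ be the largest rate of a precoder at noise level $\sigma$, and define
\begin{equation}
\Delta_K(M)=\sup_{\mathcal X,S}\;\min_{\text{precoders }T_1,\ldots,T_K}\;\sup_{\sigma>0}\Big[R^*(\sigma)-\max_iR_{T_i}(\sigma)\Big].
\end{equation}
The interference-free rate is $I_0(\sigma)=I(X;X+\sigma Z)$ with $X$ uniform on $\mathcal X$. Every uniform $T$ satisfies $R_T(\sigma)\le I(T;Y_\sigma|S)=I_0(\sigma)$.

Throughout, $n=\ln M$ and all implied constants are absolute. Since every rate lies in $[0,n]$, we may assume in the proofs that $M$ is large. We often use the fact that an integer random variable with mean absolute value $a$ has entropy at most $\ln(1+a)+O(1)$.

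\begin{lemma}\label{quant}
Let $W=\lfloor (X+S)/\sigma\rfloor$. Every random strategy satisfies $R_T(\sigma)=I(T;W)+O(1)$. Also, for uniform $X$ and every real $s$, we have $I_0(\sigma)=H(\lfloor (X+s)/\sigma\rfloor)+O(1)$.
\end{lemma}
\begin{IEEEproof}
The integer $W-\lfloor Y_\sigma/\sigma\rfloor$ has absolute value at most $|Z|+1$. Hence $H(W|Y_\sigma)=O(1)$ and $I(T;W)\le R_T(\sigma)+O(1)$. Given $W$, the sum $X+S$ lies in an interval of length $\sigma$. Hence
\[
R_T(\sigma)-I(T;W)\le I(X+S;Y_\sigma|W)\le\tfrac12\ln\tfrac54 .
\]
The second claim is the case of constant $S$.
\end{IEEEproof}

For an equally spaced constellation, one precoder is enough. Take $\mathcal X=\{0,\ldots,M-1\}$ and the modulo strategies $t_g(s)=(g-\lfloor s\rfloor)\bmod M$. Then $\lfloor Y_\sigma\rfloor$ is congruent to $g$ plus an integer of size at most $\sigma|Z|+1$. The rate is therefore at least $\max\{0,n-\ln(1+\sigma)\}-O(1)$, and hence within $O(1)$ of $I_0(\sigma)$ for all $\sigma$. Our lower bounds must consequently use irregular constellations.

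\section{The Noise-Free Channel with Quantized Output}\label{nf}
In this section $W_0,\ldots,W_m$ are functions of $X+S$, each determined by the next, and $m\le n$. Under every uniform strategy, $X$ is uniform and independent of $S$. Let $H_k=H(W_k|S)$ under this law.

\subsection{Uniform Transmission}
We use the strong functional representation lemma \cite[Theorem~1 and eq.~(1)]{LEG} in the following form. If $S$ and $\Omega$ are discrete and $I=I(S;\Omega)<\infty$, then there is a $\Gamma$ independent of $S$ such that $\Omega$ is a function of $(S,\Gamma)$ and, with information measured in bits,
\begin{equation}\label{sfrl}
H(\Omega|\Gamma)\le I+\log_2(I+1)+4 .
\end{equation}

The construction first describes, by a sequence of labels, how the self-information of $W_k$ grows with $k$. This resembles the decomposition of a measure into regular pieces, an idea of Bourgain used in \cite{KS}. Our labels are randomized so as to balance their accuracy against their cost. They are then planted in a random tree, which is analyzed by the second-moment method familiar from percolation on trees \cite{Lyons}.

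\begin{lemma}\label{nested}
There is a uniform $T$ such that
\[
I(T;W_k)\ge H_k-\sqrt{2(H_m-H_0)}-O(\ln n),\qquad k=0,\ldots,m .
\]
\end{lemma}
\begin{IEEEproof}
The pmfs of uniform strategies form a polytope on which each $I(T;W_k)$ is affine, because $H(W_k)$ is fixed. This is the observation behind the linear program of \cite{FK}. By the minimax theorem, it suffices to satisfy the $\lambda$-weighted average of the inequalities for each probability vector $(\lambda_0,\ldots,\lambda_m)$. By continuity we may assume that all $\lambda_k>0$. Put
\begin{gather*}
\bar H=H_m-H_0,\qquad b=\ln(n+2),\qquad \epsilon=e^{-b},\qquad \theta=(2\bar H+1)^{-1/2},\\
\kappa=3\theta b,\qquad \Lambda_k=\kappa+\sum_{j>k}\lambda_j,\qquad \rho_k=e^{-b\lambda_k/\Lambda_k}.
\end{gather*}

\emph{Step 1: The labels.} Let $X$ be uniform and independent of $S$, and write $p_s$ for conditional pmfs given $S=s$. Let $G_1,\ldots,G_m$ be nonnegative integer variables with $\Pr\{G_k\ge g\}=\rho_k^g$, independent of each other and of $(X,S)$. Write $U^k=(U_0,\ldots,U_k)$, with $U^{-1}$ empty, and define recursively
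\[
A_k=\Big\lfloor-\frac1b\ln p_S(W_k,U^{k-1})\Big\rfloor,\qquad U_0=A_0,\qquad U_k=\max\{U_{k-1},A_k-G_k\}.
\]
The sequence $A_k$ is nondecreasing, so $0\le U_{k-1}\le U_k\le A_k$. In particular,
\begin{equation}\label{small}
p_s(w_k,u^k)\le e^{-bu_k}.
\end{equation}
Given $(S,W_m,U^{k-1})$, the label $U_k$ has the pmf
\begin{equation}\label{kernel}
\rho_k^{A_k-u}(1-\rho_k)^{\mathbf 1\{u>U_{k-1}\}},\qquad U_{k-1}\le u\le A_k .
\end{equation}

Let $\delta_k=U_k-U_{k-1}$ and $i_k=I(S,W_m;U^k)$, with $i_{-1}=0$. For $k\ge1$, the difference $i_k-i_{k-1}=I(S,W_m;U_k|U^{k-1})$ is at most the mean divergence of (\ref{kernel}) from any fixed pmf for $\delta_k$. Choose the pmf on $d\ge0$ proportional to
\[
e^{-\theta bd/\Lambda_k}\big[(1-\rho_k)e^{\kappa/\Lambda_k}\big]^{\mathbf 1\{d>0\}} .
\]
Its normalizing sum is
\[
1+\frac{(1-\rho_k)e^{\kappa/\Lambda_k}}{e^{\theta b/\Lambda_k}-1}\le 1+\frac{\lambda_k}{\theta}\Big(1+\frac{2\kappa}{\Lambda_k}\Big),
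\]
where we used $\kappa\le\Lambda_k$. Multiplying the divergence bound by $\Lambda_k$ gives
\[
\Lambda_k(i_k-i_{k-1})+\lambda_kb\,\E(A_k-U_k)+\kappa\Pr\{\delta_k>0\}\le\theta b\,\E\delta_k+\frac{\lambda_k(\Lambda_k+2\kappa)}{\theta}.
\]
Set $\nu=\sum_{k=1}^m\Pr\{\delta_k>0\}$ and $L=b\,\E(U_m-U_0)$, and sum over $k\ge1$. Since $\sum_k\lambda_ki_{k-1}\le i_0+\sum_{k\ge1}\Lambda_k(i_k-i_{k-1})$ and $\sum_{k<j}\lambda_k\lambda_j\le\frac12$, we obtain
\begin{equation}\label{track}
\sum_{k=0}^m\lambda_k\big[i_{k-1}+b\,\E(A_k-U_k)\big]\le i_0+\theta L-\kappa\nu+\frac1{2\theta}+9b .
\end{equation}

Next we bound $L$. The weights $1$ at $d=0$ and $\epsilon^2e^{-\epsilon d}$ at $d\ge1$ sum to at most $1+\epsilon$. Hence $H(\delta_k)\le\epsilon+2b\Pr\{\delta_k>0\}+\epsilon\E\delta_k$. As $U_0$ is a function of $(S,W_m)$,
\[
L\le H(W_m,U^{m-1}|S)-H_0+b\le\bar H+b+\sum_{k=1}^mH(\delta_k)\le \bar H+b+1+2b\nu+\epsilon L .
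\]
Since $\bar H\le n$, it follows that $L\le\bar H+3b\nu+O(b)$. In particular $\E U_k=O(n)$, so $H(U_k)=O(b)$ for all $k$ and $i_0=O(b)$. The right side of (\ref{track}) is therefore at most $\theta\bar H+1/(2\theta)+O(b)\le\sqrt{2\bar H}+O(b)$.

Finally,
\[
b\,\E A_k\ge H(W_k,U^{k-1}|S)-b\ge H_k+H(U^{k-1})-i_{k-1}-b,
\]
and $H(U^k)\le H(U^{k-1})+O(b)$. Combining these facts with (\ref{track}) yields
\begin{equation}\label{labels}
\sum_k\lambda_k\big[b\,\E U_k-H(U^k)\big]\ge\sum_k\lambda_kH_k-\sqrt{2\bar H}-O(b).
\end{equation}

\emph{Step 2: The random tree.} The values of $W_0,\ldots,W_m$ form the levels of a forest. Attach to each node an independent variable with pmf $(1-\epsilon)\epsilon^d$, $d\ge0$. Let $\pi$ be the law of the resulting array $\omega$. For a node $w$ at level $k$, let $u(\omega,w)$ be the sequence of partial sums along the path from its root to $w$. Under $\pi$, this sequence equals a given nonnegative nondecreasing $u^k$ with probability
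\[
q(u^k)=(1-\epsilon)^{k+1}e^{-bu_k}\ge e^{-1}e^{-bu_k}.
\]
Given $(S,X,U^m)$, draw $\Omega$ from $\pi$ conditioned on $u(\Omega,W_m)=U^m$. Given only $S=s$, the density of $\Omega$ with respect to $\pi$ is
\[
f_s(\omega)=\sum_{w\text{ at level }m}\frac{p_s(w,u(\omega,w))}{q(u(\omega,w))}.
\]
Expand $\E_\pi f_s^2$ over pairs of leaves $w,w'$. Pairs with different roots give independent terms and contribute at most $1$ in total. If the deepest common ancestor is at level $k$, the two terms are independent given the labels $u^k$ on the shared path, and the pair contributes
\[
\sum_{u^k}\frac{p_s(W_m=w,U^k=u^k)\,p_s(W_m=w',U^k=u^k)}{q(u^k)} .
\]
Summing over pairs and using (\ref{small}), we get
\[
\E_\pi f_s^2\le1+\sum_{k=0}^m\sum_{w_k,u^k}\frac{p_s(w_k,u^k)^2}{q(u^k)}\le1+e(m+1).
\]
By Jensen's inequality, $D(P_{\Omega|S=s}\|\pi)\le\ln\E_\pi f_s^2$. Averaging over $s$ gives
\begin{equation}\label{cheap}
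I(S;\Omega)+D(P_\Omega\|\pi)=O(b).
\end{equation}
Given $(W_k,U^k)$, the array $\Omega$ lies in a set of $\pi$-probability $q(U^k)\le e^{-bU_k}$. Thus $I(\Omega;W_k,U^k)\ge b\,\E U_k-D(P_\Omega\|\pi)$, and so
\begin{equation}\label{useful}
I(\Omega;W_k)\ge b\,\E U_k-H(U^k)-O(b).
\end{equation}

\emph{Step 3: The strategy.} This step follows \cite[Sec.~V]{LEG}. By (\ref{sfrl}) and (\ref{cheap}), we can write $\Omega=g(S,\Gamma)$ with $\Gamma$ independent of $S$ and $H(\Omega|\Gamma)=O(b)$. Given $\Gamma$, draw each $T(s)$ with fresh randomness from the law of $X$ given $S=s$ and $\Omega=g(s,\Gamma)$. Then $(S,\Omega,T(S))$ has the law of $(S,\Omega,X)$, so $T$ is uniform. Because $(\Gamma,T)$ is independent of $S$,
\[
I(T;W_k)\ge I(\Gamma;W_k)\ge I(\Omega;W_k)-H(\Omega|\Gamma).
\]
Together with (\ref{useful}) and (\ref{labels}), this proves the weighted inequality.
\end{IEEEproof}

\subsection{The Integrality Constraint}
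We now reduce the number of strategies to $M$ while preserving all $m+1$ rates at once.

\begin{lemma}\label{round}
For every uniform $T$ there is a precoder $T'$ with $I(T';W_k)\ge I(T;W_k)-O(1)$ for $k=0,\ldots,m$.
\end{lemma}
\begin{IEEEproof}
Take independent copies $T_{g,l}$ of $T$, for $1\le g\le M$ and $l\ge1$. For each $s$, go through $g=1,\ldots,M$. Let $l_g(s)$ be the least $l$ with $T_{g,l}(s)\notin\{t_1(s),\ldots,t_{g-1}(s)\}$, and put $t_g(s)=T_{g,l_g(s)}(s)$. The strategies $t_1,\ldots,t_M$ form a precoder $T'$.

For fixed $s$, the index $l_g(s)$ is geometric with mean $M/(M-g+1)$. Given the ordering $(t_g(s))_g$ of $\mathcal X$, the selected copies $T_{g,l_g(s)}$ are independent, and the $g$th has the law of $T$ given $T(s)=t_g(s)$.

Let $\varphi_k(t,s)=\ln[\Pr\{W_k=w|T=t\}/\Pr\{W_k=w\}]$, where $w$ is the value of $W_k$ at the point $t(s)+s$. Then $\E\varphi_k(T,S)=I(T;W_k)$. Uniformity gives $\varphi_k\le n$, and Markov's inequality gives $\Pr\{\varphi_k(T,S)<-a\}\le e^{-a}$. Hence $\E\varphi_k(T,S)^2\le n^2+2$.

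The law of $W_k$ is the same under $T'$ as under $T$. In the logarithm defining $I(T';W_k)$, replace the output pmf of $t_g$ by the pmf $\sum_l\Pr\{W_k=\cdot\,|T=T_{g,l}\}/(l(l+1))$. This can only lower the expectation. Keeping the term $l=l_g(s)$ gives $I(T';W_k)\ge\Phi_k-\Psi$, where
\[
\Phi_k=\frac1M\sum_{s,g}r(s)\varphi_k(T_{g,l_g(s)},s),\qquad
\Psi=\frac1M\sum_{s,g}r(s)\ln\big[l_g(s)(l_g(s)+1)\big].
\]
We have $\E\Psi\le\ln2+\frac2M\ln(M^M/M!)<3$ and $\E\Phi_k=I(T;W_k)$. Independence for each fixed $s$, followed by convexity in $s$, gives $\operatorname{Var}\Phi_k\le(n^2+2)/M$. So with probability at least $\frac12-(n+1)(n^2+2)/M$, we have $\Psi\le6$ and $\Phi_k\ge I(T;W_k)-1$ for every $k$. This probability is positive for large $M$.
\end{IEEEproof}

\section{Precoding for All Noise Levels}\label{all}
Although $\sigma$ ranges over a continuum, at most $n$ quantizers matter.

\begin{theorem}\label{upper}
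For every $M$-point constellation, every finite-valued interference and every $K\ge1$, there are precoders $T_1,\ldots,T_K$ such that
\[
\max_iR_{T_i}(\sigma)\ge I_0(\sigma)-\sqrt{2n/K}-O(\ln n)\qquad\text{for all }\sigma>0 .
\]
\end{theorem}
\begin{IEEEproof}
For $j\in\mathbb Z$ let $H^{(j)}=H(\lfloor2^j(X+S)\rfloor\,|\,S)$, with $X$ uniform and independent of $S$. These quantizers are nested. The numbers $H^{(j)}$ lie in $[0,n]$, have increments in $[0,\ln2]$, and are at most $\ln2$ for all sufficiently negative $j$.

For each integer $a\ge1$ such that some $H^{(j)}$ lies in $[a,a+1)$, let $j_a$ be the least such $j$. Sort these $a$ into $K$ groups by the value of $\lceil aK/n\rceil$. A group has at most $n$ members, and its entropies $H^{(j_a)}$ differ by at most $n/K+1$. By lemmas \ref{quant}--\ref{round}, each nonempty group has a precoder $T$ with
\begin{equation}\label{group}
R_T(2^{-j_a})\ge a-\sqrt{2n/K}-O(\ln n)
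\end{equation}
for all of its members $a$.

Given $\sigma$, choose $j$ with $2^{-j-1}<\sigma\le2^{-j}$. By lemma \ref{quant}, $I_0(\sigma)\le I_0(2^{-j-1})\le H^{(j)}+O(1)$. If $H^{(j)}<1$, there is nothing to prove. Otherwise let $a=\lfloor H^{(j)}\rfloor$. Then $j_a\le j$, so $R_T(\sigma)\ge R_T(2^{-j_a})$ and (\ref{group}) applies.
\end{IEEEproof}

Since $R^*\le I_0$, theorem \ref{upper} gives the upper bounds in (\ref{main1}) and (\ref{mainK}). Taking $K=\lceil n\rceil$ gives the following.

\begin{corollary}\label{tuned}
For every constellation, interference and $\sigma$, we have $I_0(\sigma)-O(\ln n)\le R^*(\sigma)\le I_0(\sigma)$.
\end{corollary}

Without the integrality constraint, this single-SNR statement can also be derived from the bounds in \cite{Hill,Li}. We need it only to replace $R^*$ by $I_0$ in the lower bounds.

\section{A Bound on the Rates of a Fixed Random Strategy}\label{conv}
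Let $P=P_1\times\cdots\times P_m$ be a product of pmfs on the nonnegative integers, and write $P(x^k)=\prod_{j\le k}P_j(x_j)$. Let $B$ be a nonempty set of at most $M$ words $x^m$ on which $P$ is constant and positive. Choose an integer base $\beta\ge2$ larger than every digit that occurs in $B$. For each word of $B$, place $\lfloor M/|B|\rfloor$ or $\lceil M/|B|\rceil$ distinct points in the interval
\[
\sum_{k=1}^mx_k\beta^{-k}+[0,\beta^{-m}),
\]
so that there are $M$ points in all. These points form $\mathcal X$. Let $S$ be uniform on the $Q=\beta^m$ multiples of $\beta^{-m}$ in $[0,1)$.

Fix a random strategy $T$, uniform or not, and let $\xi^k=(\xi_1,\ldots,\xi_k)$ be the first $k$ digits of $X$. Below, an expression such as $\Pr(W_k|T)$ denotes a conditional pmf evaluated at the random outcome. For $k=0,\ldots,m$ put
\[
W_k=\lfloor\beta^k(X+S)\rfloor,\qquad J_k=-\ln P(\xi^k),\qquad V_k=\ln\frac{\beta^k\Pr(W_k|T)}2,\qquad \ell_k=\E(J_k-V_k).
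\]
Since $W_k$ takes at most $2\beta^k$ values, $I(T;W_k)\le\E V_k+\ln4$. By lemma \ref{quant},
\begin{equation}\label{rate}
R_T(\beta^{-k})\le\E J_k-\ell_k+O(1).
\end{equation}
Write $\E_{\rm u}$ for expectation when $X$ is uniform. In that case each word of $B$ has probability at most $2/|B|=2P(x^m)/P(B)$, so each prefix $x^k$ has probability at most $2P(x^k)/P(B)$. By lemma \ref{quant} and corollary \ref{tuned},
\begin{equation}\label{bench}
R^*(\beta^{-k})\ge\E_{\rm u}J_k+\ln P(B)-O(\ln n).
\end{equation}

It remains to bound the $\ell_k$ from below. For them to be small, the sequence $V_k$ must follow the random walk $J_k$ closely. But $V_k$ is determined by the strategy and the output, and whatever these reveal about the digits is also charged to $\ell_k$. The next lemma makes this tradeoff precise. Its hypothesis is a version of the dual condition used for lower bounds on rate-distortion functions \cite{Berger}. Let $\phi_\gamma(u)=e^{-\gamma u}$ for $u\ge0$, and $\phi_\gamma(u)=0$ for $u<0$.

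\begin{lemma}\label{converse}
Suppose that numbers $\gamma_k>0$ and positive functions $\psi_k$ satisfy
\begin{equation}\label{dual}
\sum_{x:\,P_k(x)>0}P_k(x)\psi_k(x)\,\phi_{\gamma_k}\big(v+\ln P_k(x)\big)\le1
\end{equation}
for all real $v$ and $1\le k\le m$. Then for every random strategy there are numbers $\tau_k\in[0,\ell_k]$, $0\le k\le m$, with the following property. For all $h\ge1$, $1\le l\le m$ and $F\subseteq\{1,\ldots,l\}$,
\begin{equation}\label{key}
\sum_{k\in F}\Big[\E\ln\psi_k(\xi_k)-\gamma_k(\ell_{k-1}-\tau_{k-1}+h+1)\Big]\le\Big(1+\frac{\ln(m+2)}h\Big)\tau_l+H(J_l)+O(\ln(m+2)).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put
\[
\iota_k=\ln\frac{\Pr(\xi^k|T,W_k)}{P(\xi^k)},\qquad\tau_k=\E\iota_k .
\]
Then $\iota_0=0$, and $\tau_k\ge0$ because it is an average of divergences. Prescribed values of $\xi^k$ and $W_k$ confine $S$ to an open interval of length $2\beta^{-k}$. As $S$ is independent of $T$, we get $\Pr(\xi^k,W_k|T)\le2\beta^{-k}$. Equivalently,
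\begin{equation}\label{point}
\iota_k\le J_k-V_k .
\end{equation}
In particular, $\tau_k\le\ell_k$.

We first replace $\iota_k$ by a sequence of small entropy. The variable $e^{-\iota_k}$ is the likelihood ratio of $P\times P_{T,W_m}$ to the true law, on the increasing partitions generated by $(\xi^k,T,W_k)$. It is therefore a nonnegative supermartingale. The maximal inequality gives $\Pr\{\iota_k-\min_{j\ge k}\iota_j\ge a\}\le e^{-a}$. Hence the integers $C_k=\lfloor h^{-1}\min_{k\le j\le m}\iota_j\rfloor$ satisfy
\begin{equation}\label{C}
C_0\le0,\qquad C_0\le C_1\le\cdots\le C_m,\qquad hC_k\le\iota_k,\qquad h\,\E C_k\ge\tau_k-h-1 .
\end{equation}
The nonnegative integers $-C_0,C_1-C_0,\ldots,C_l-C_{l-1}$ have total mean at most $\tau_l/h+4$. Bound the entropy of each by its cross entropy with the geometric pmf of ratio $1/(m+2)$. For $\Sigma=(C_0,\ldots,C_l,J_l)$ this gives
\begin{equation}\label{side}
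H(\Sigma)\le(\tau_l/h+4)\ln(m+2)+1+H(J_l).
\end{equation}

Fix a value $(t,w)$ of $(T,W_l)$. It determines the values $v_0,\ldots,v_l$ of $V_0,\ldots,V_l$. For each value $\varsigma=(c_0,\ldots,c_l,a)$ of $\Sigma$, define on the support of $P_1\times\cdots\times P_l$
\[
\Theta(x^l;t,w,\varsigma)=\prod_{k\in F}\psi_k(x_k)\,\phi_{\gamma_k}\Big(a+\sum_{j=k}^l\ln P_j(x_j)-v_{k-1}-hc_{k-1}\Big).
\]
The $k$th factor does not involve $x_1,\ldots,x_{k-1}$. Summing over $x_1$, then $x_2$, and so on, and applying (\ref{dual}) at each index in $F$, we find $\sum_{x^l}P(x^l)\Theta\le1$. Thus $\Pr\{\Sigma=\varsigma\}P(x^l)\Theta$ has total mass at most one as a function of $(x^l,\varsigma)$. The divergence of the conditional law of $(\xi^l,\Sigma)$ from this measure is nonnegative. Averaging over $(t,w)$,
\begin{equation}\label{DV}
\E\ln\Theta(\xi^l;T,W_l,\Sigma)\le H(\Sigma)+\E\ln\frac{\Pr(\xi^l,\Sigma|T,W_l)}{P(\xi^l)}\le H(\Sigma)+\tau_l .
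\end{equation}
At the true outcome, the argument of $\phi_{\gamma_k}$ is $J_{k-1}-V_{k-1}-hC_{k-1}$. By (\ref{point}) and (\ref{C}), it is nonnegative and has mean at most $\ell_{k-1}-\tau_{k-1}+h+1$. Substituting this and (\ref{side}) into (\ref{DV}) proves (\ref{key}).
\end{IEEEproof}

\section{Constellations with a Large Loss}\label{examples}
\subsection{A Bank of $K$ Precoders}
The first example is simple: its words are those in which exactly half of the digits are zero.

\begin{theorem}\label{bank}
For all $M\ge3$ and $K\ge1$, there are an $M$-point constellation and an equiprobable, equally spaced interference with $Q\le M^2$ levels that have the following property. For any $K$ uniform random strategies $T_1,\ldots,T_K$, there is a $\sigma$ at which
\[
\max_iR_{T_i}(\sigma)\le R^*(\sigma)-\tfrac18\sqrt{n/K}+O(\ln n).
\]
\end{theorem}
\begin{IEEEproof}
If $n/K<18$, the inequality holds on every channel by corollary \ref{tuned}. Otherwise let $L\ge6$ be the largest even integer with $KL^2\le2n$. Put $m=KL$ and $\beta=2^L+1$, and let
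\[
P_k(0)=\tfrac12,\qquad P_k(x)=2^{-L-1}\quad(1\le x\le2^L).
\]
Let $B$ consist of the words with exactly $m/2$ zeros. Then $P$ is constant on $B$, $P(B)\ge1/(m+1)$, and
\[
2^{(L+1)m/2}\le|B|=\binom m{m/2}2^{Lm/2}\le2^{2KL^2/3}\le M .
\]
So section \ref{conv} applies, and $Q=\beta^m\le|B|^2\le M^2$. Each $J_l$ takes at most $m+1$ values, and $m\le n$.

Take $\gamma_k=1/L$ and $\psi_k\equiv4/3$. With $u=v-\ln2$, the left side of (\ref{dual}) equals
\[
\tfrac23\big[\phi_{1/L}(u)+\phi_{1/L}(u-L\ln2)\big].
\]
Both terms in the bracket are at most $1$, and if the second is nonzero then the first is at most $\frac12$. Hence (\ref{dual}) holds.

For each $k\in\{0,\ldots,m\}$, select a $T_i$ with the largest rate at $\sigma=\beta^{-k}$. One of them, say $T$, is selected at $L+1$ indices $k_0<\cdots<k_L$. Let $\ell=\max_j\ell_{k_j}$ for this $T$. Apply (\ref{key}) with $l=k_L$, $F=\{k_0+1,\ldots,k_{L-1}+1\}$ and $h=\ln(m+2)$. We get
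\[
L\ln\tfrac43-\ell\le2\ell+O(\ln n).
\]
Since $L\ge\sqrt{2n/K}-2$ and $\frac{\sqrt2}3\ln\frac43>\frac18$, this gives $\ell\ge\frac18\sqrt{n/K}-O(\ln n)$. As $T$ is uniform, $\E J_k=\E_{\rm u}J_k$. The theorem follows from (\ref{rate}) and (\ref{bench}) at the index that attains $\ell$.
\end{IEEEproof}

This proves the lower bound in (\ref{mainK}).

\subsection{The Sharp Constant for a Single Precoder}
To meet the upper bound, we give the walk $J_k$ rare, nearly exponential jumps whose mean decreases linearly in $k$. We also keep $\sum_kJ_k$ constant over the constellation, which extends the bound to nonuniform strategies.

\begin{theorem}\label{sharp}
For every $M\ge3$, there are an $M$-point constellation and an equiprobable, equally spaced interference with the following property. For every random strategy $T$, uniform or not, there is a $\sigma$ at which
\[
R_T(\sigma)\le R^*(\sigma)-\sqrt{2n}+O\big(n^{1/4}\sqrt{\ln n}\big).
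\]
\end{theorem}
\begin{IEEEproof}
Let $m$ be a large integer, to be fixed in step 2. Put
\[
b=\ln m,\qquad\theta=\frac1{\sqrt{2m}},\qquad\alpha=2\theta,\qquad\Lambda_k=\frac{m-k+1}m,\qquad\gamma_k=\frac1{m\Lambda_k},\qquad y_k=\frac{\theta b}{\Lambda_k},
\]
and $\rho_k=e^{-\gamma_kb}=e^{-\alpha y_k}$.

\emph{Step 1: The digits.} Position $k$ has one digit of class $0$ and
\[
N_{k,d}=\big\lfloor(1-\rho_k)e^{(b-y_k)d}\big\rfloor
\]
digits of class $d$, for each $d\ge1$. Let $P_k$ give every digit of class $d$ the probability $e^{-bd}/z_k$, where $z_k=1+\sum_{d\ge1}N_{k,d}e^{-bd}$. On the digits of class $d$, set $\psi_k=z_ke^{y_kd}$.

To check (\ref{dual}), let $g=\lfloor(v-\ln z_k)/b\rfloor$. If $g<0$, the sum vanishes. Otherwise it is at most
\[
\rho_k^g+(1-\rho_k)\sum_{d=1}^g\rho_k^{g-d}=1 .
\]

\emph{Step 2: The words.} For all $y>0$ we have $ye^{-y}\le1-e^{-y}\le y$ and
\[
\frac{e^{-y}}y\le\sum_{d\ge1}e^{-yd}\le\frac1y,\qquad\frac{e^{-y}}{y^2}\le\sum_{d\ge1}de^{-yd}\le\frac1{y^2},\qquad\sum_{d\ge1}d^2e^{-yd}=O(y^{-3}).
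\]
Hence $(1-\rho_k)\sum_{d\ge1}(y_kd)^je^{-y_kd}$ lies in $[\alpha(1-2y_k),\alpha]$ for $j=0,1$, and is $O(\alpha)$ for $j=2$. The rounding in $N_{k,d}$ lowers the first two sums by $O(1/m)$ and $O(y_k/m)$, respectively. These errors, and also $\alpha^2$, are $O(\alpha y_k)$. Let $d_k$ denote the class of the $k$th digit. We conclude that $1\le z_k\le1+\alpha$ and
\[
\ln z_k=\alpha+O(\alpha y_k),\qquad\E_P[y_kd_k]=\alpha+O(\alpha y_k),\qquad\E_P[(y_kd_k)^2]=O(\alpha).
\]
Now $\Lambda_ky_k=\theta b$, $\alpha\theta=1/m$ and $\sum_k\Lambda_k=(m+1)/2$. Therefore
\begin{equation}\label{moments}
\sum_k\Lambda_k\ln z_k=\theta m+O(b),\qquad\E_P\Big[\theta b\sum_kd_k\Big]=\theta m+O(b),\qquad\operatorname{Var}_P\Big[\theta b\sum_kd_k\Big]=O(\sqrt m).
\end{equation}
By Chebyshev's inequality, there is an absolute constant $c_1$ such that
\begin{equation}\label{typ}
\Big|b\sum_kd_k-m\Big|\le c_1m^{3/4}
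\end{equation}
with $P$-probability at least $\frac12$. On this event, the pair of integers $\big(\sum_kd_k,\sum_k(m-k+1)d_k\big)$ takes $O(m^3)$ values. Let $B$ be the set of words that give the most probable of these values. Then $\ln P(B)\ge-O(\ln m)$. Both
\[
J_m=\sum_k(bd_k+\ln z_k)\qquad\text{and}\qquad\sum_{k=0}^mJ_k=\sum_k(m-k+1)(bd_k+\ln z_k)
\]
are constant on $B$. In particular, $P$ is constant on $B$, and $\ln|B|\le J_m\le m+c_2m^{3/4}$ for an absolute constant $c_2$. Choose $m=\lfloor n-c_2n^{3/4}\rfloor$. Then $|B|\le M$, so section \ref{conv} applies. Each $J_l$ takes $O(m)$ values on $B$.

\emph{Step 3: The loss.} By (\ref{moments}) and (\ref{typ}), every word in $B$ satisfies
\[
\sum_k\Lambda_k\ln\psi_k(x_k)=\sum_k\Lambda_k\ln z_k+\theta b\sum_kd_k\ge\sqrt{2m}-O(m^{1/4}).
\]
Put $h=m^{1/4}\sqrt{\ln m}$ and $\eta=\ln(m+2)/h$. Apply (\ref{key}) with $F=\{1,\ldots,l\}$, and average over $l=1,\ldots,m$. Index $k$ receives the weight $\Lambda_k$, and $\Lambda_k\gamma_k=1/m$. Since $0\le\tau_k\le\ell_k$,
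\[
\sqrt{2m}-O(h)\le\frac1m\sum_{k=0}^{m-1}(\ell_k-\tau_k)+\frac{1+\eta}m\sum_{k=1}^m\tau_k\le\frac{1+\eta}m\sum_{k=0}^m\ell_k .
\]
We have $\eta\sqrt m=O(h)$ and $\sqrt{2m}=\sqrt{2n}-O(n^{1/4})$. So the average of $\ell_0,\ldots,\ell_m$ is at least $\sqrt{2n}-O(h)$.

Because $\sum_kJ_k$ is constant on $B$, we have $\sum_k\E J_k=\sum_k\E_{\rm u}J_k$ for every $T$. Subtracting (\ref{rate}) from (\ref{bench}) and averaging gives
\[
\frac1{m+1}\sum_{k=0}^m\big[R^*(\beta^{-k})-R_T(\beta^{-k})\big]\ge\sqrt{2n}-O\big(n^{1/4}\sqrt{\ln n}\big).
\]
One of the noise levels $\beta^{-k}$ therefore has the stated property.
\end{IEEEproof}

This completes the proof of (\ref{main1}).

Memory in the encoder does not remove the loss in mutual information. Suppose that a block encoder of length $N$, which has no feedback and does not depend on $\sigma$, forms its $i$th input from a message $G$ and $S_1,\ldots,S_i$. Let $T^{(i)}$ be the strategy determined by $(G,S_1,\ldots,S_{i-1})$. Shannon's converse argument \cite{Shannon} and concavity give
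\[
\frac1NI(G;Y_\sigma^N)\le\frac1N\sum_{i=1}^NR_{T^{(i)}}(\sigma)\le R_T(\sigma),
\]
where the law of $T$ is the average of the laws of the $T^{(i)}$. This law does not depend on $\sigma$, so theorem \ref{sharp} applies to it.

\section{Conclusion}\label{concl}
We determined how far the precoder of \cite{FK} can be made independent of the SNR. A precoder tuned to the noise level is always within $O(\ln\ln M)$ nats of the interference-free rate with uniform input. A single precoder can stay within $\sqrt{2\ln M}+O(\ln\ln M)$ nats of that rate at all noise levels. For some constellations, no fixed distribution on Shannon strategies improves the leading term. A bank of $K$ precoders divides the worst-case loss by a factor of order $\sqrt K$, until the terms of order $\ln\ln M$ take over.

The results are asymptotic in $M$, and theorem \ref{upper} proves existence without giving an efficient algorithm. Two questions remain open: the exact leading constant of $\Delta_K(M)$ for $K\ge2$, and whether the constant $\sqrt2$ is reached with a number of interference levels polynomial in $M$.

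\end{document}
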